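# Generalized Single-Hidden Layer Feedforward Networks with Sigmoid, Tanh or Gaussian Nodes Are Optimal on Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine exactly how many random hidden nodes a generalized single-hidden layer feedforward network (GSLFN) with affine output weights needs to learn arbitrary targets on a given set of inputs. The inputs are only assumed to be distinct. For the logistic sigmoid, tanh, SiLU and Gaussian activation functions, the rank of the augmented hidden-layer output matrix with $L$ nodes is, with probability one, the largest number of inputs that can be covered by $L$ affinely independent sets. No other activation function and no tuning of the hidden nodes gives a larger rank. The required number of nodes is therefore the least number of affinely independent sets covering the inputs, and it can be computed by matroid partition. The result extends to every activation function that is rational in $e^t$ and has a complex pole with nonzero residue. It fails for $e^t$ itself. The proof for this class combines a residue argument, which traces any loss of rank to a subspace independent of the parameters, with an averaging argument, which excludes such a subspace. We also obtain the exact dimension of the output set of a fully tuned softplus network on any inputs.

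**Keywords:** single-hidden layer feedforward networks, random hidden nodes, hidden node numbers, matroid union, logarithmic differentials.

## 1 Introduction

A standard single-hidden layer feedforward network (SLFN) with random sigmoid nodes needs $N$ nodes to learn arbitrary targets on $N$ distinct inputs [1]. Wang *et al.* [2] introduced the GSLFN, whose output weights are affine functions of the $n$ inputs. Their Theorem 3 asserts that $L$ random nodes then learn $L(n+1)$ observations, under a distinctness condition on the input coordinates. Such a condition cannot suffice when $n\ge2$. The inputs $x_{kj}=k+jN$ have pairwise distinct entries, but they are collinear, so each node contributes at most two independent columns. More generally, a $d$-dimensional affine subspace may contain at most $L(d+1)$ of the inputs. It is natural to ask whether such overcrowding is the only obstacle for the activation functions in actual use.

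Previous works treat generic or special inputs. Zhang *et al.* [3] and Madden and Thrampoulidis [4] met essentially the same matrix as the Jacobian of an SLFN, and proved that it has full rank for generic inputs and non-polynomial analytic activations. These results do not decide the rank on a prescribed set, such as quantized or categorical data. Montúfar and Morton [5] determined the dimension of the binary restricted Boltzmann machine, which corresponds to sigmoid nodes and an additional affine term on the full cube $\{0,1\}^n$. Their method compares sigmoids with exponentials, and Antolini *et al.* [6] extended it to a lower bound on other lattice sets. For exponential nodes, however, the rank is the dimension of a secant variety of a toric variety, and overcrowding is not the only obstacle. Mohammadi *et al.* [7] showed that the matroid union bounds the algebraic matroid of a secant variety, and gave toric examples where the bound is not attained. A direct comparison with exponential networks therefore cannot answer the question.

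In this paper, we prove that overcrowding is the only obstacle for the sigmoid, tanh, SiLU and Gaussian functions, and we obtain the rank for every $L$ and all distinct real inputs. For the first three functions, the proof has two parts. Theorem 1 reduces the problem for $L$ nodes to a problem for one node and one fixed subspace. It uses the method of Ax [8,9], and is related in spirit to results that explain degenerate Gauss maps [10] and low-dimensional amoebas [11] by subgroup actions. Theorem 2 solves the one-node problem, using the rescaling of Barthe and Forster [12,13] and an average over imaginary input weights. The Gaussian function is treated by a separate differential argument.

## 2 Preliminaries

Let $\mathbf{x}_1,\dots,\mathbf{x}_N\in\mathbf{R}^n$ be distinct, and let $\mathbf{X}$ be the $N\times(n+1)$ matrix with rows $\bar{\mathbf{x}}_k^{\mathrm T}=[1,\mathbf{x}_k^{\mathrm T}]$. For $S\subseteq\{1,\dots,N\}$, let $r(S)$ be the rank of the rows indexed by $S$. For nonempty $S$, this is one plus the dimension of the affine hull of the corresponding inputs. Let $V\subseteq\mathbf{C}^N$ be the complex column space of $\mathbf{X}$, put $r=\dim V$, and define

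$$\rho_L=\min_{S}\,\{N-|S|+L\,r(S)\}. \tag{1}$$

Scalar functions act on vectors entrywise, $\odot$ is the Hadamard product, and $\imath=\sqrt{-1}$. For a complex vector space $K$ and a field $\mathbb F\supseteq\mathbf{C}$, we write $K_{\mathbb F}=K\otimes_{\mathbf C}\mathbb F$.

The first tool is the matroid union theorem of Edmonds and Nash-Williams.

**Lemma 1.** [14, Ch. 42] The number $\rho_L$ is the largest size of a union of $L$ affinely independent subsets of the inputs. It can be computed with polynomially many independence tests. □

The second tool concerns the module of Kähler differentials $\Omega_{\mathbb F/\mathbb F_0}$ of a field extension.

**Lemma 2.** [8], [9, Prop. 4] Let $\mathbb F_0\subseteq\mathbb F$ be fields of characteristic zero. Let $u_1,\dots,u_l\in\mathbb F\setminus\{0\}$ and $w\in\mathbb F$, and let $c_1,\dots,c_l\in\mathbb F_0$ be linearly independent over $\mathbf{Q}$. If

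$$\sum_{\mu}c_\mu\frac{du_\mu}{u_\mu}+dw=0\quad\text{in }\Omega_{\mathbb F/\mathbb F_0}, \tag{2}$$

then every $u_\mu$ is algebraic over $\mathbb F_0$. □

We use the following consequence: *if (2) holds with arbitrary $c_\mu\in\mathbb F_0$, and the forms $du_\mu/u_\mu$ are linearly independent over $\mathbf{Q}$, then all $c_\mu$ vanish.* To see this, expand $c_\mu=\sum_\nu n_{\mu\nu}c'_\nu$ in a $\mathbf{Z}$-basis of the additive group generated by the $c_\mu$. By Lemma 2, each $\prod_\mu u_\mu^{n_{\mu\nu}}$ is algebraic over $\mathbb F_0$ and thus has zero differential. Hence all $n_{\mu\nu}$ are zero.

The third tool is an approximate form of radial isotropic position. We include its short proof.

**Lemma 3.** [12,13] If $\rho_L=N$ and $\varepsilon>0$, there is a positive diagonal matrix $\boldsymbol\Delta$ such that the orthogonal projection $\mathbf{P}$ onto $\boldsymbol\Delta V$ satisfies $P_{kk}\ge1/L-\varepsilon$ for all $k$.

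*Proof.* Let $\mathbf{Y}$ be a real matrix whose columns form a basis of $V$. By Lemma 1, its rows are covered by $L$ row bases $B_1,\dots,B_L$. The average $\boldsymbol\mu$ of their indicator vectors has entries at least $1/L$. Put

$$f(\mathbf{s})=\log\det\left(\mathbf{Y}^{\mathrm T}\operatorname{diag}(e^{\mathbf{s}})\mathbf{Y}\right)-\boldsymbol\mu\cdot\mathbf{s},\qquad\mathbf{s}\in\mathbf{R}^N .$$

By the Cauchy–Binet formula, the determinant is at least $c\max_i\exp(\sum_{k\in B_i}s_k)\ge ce^{\boldsymbol\mu\cdot\mathbf{s}}$ for a constant $c>0$. Thus $f$ is bounded below, and $f+\varepsilon\sqrt{1+\|\mathbf{s}\|^2}$ has a minimizer. At that point $\|\nabla f\|\le\varepsilon$. For $\boldsymbol\Delta=\operatorname{diag}(e^{\mathbf{s}/2})$ we have $\partial f/\partial s_k=P_{kk}-\mu_k$, which gives the claim. □

## 3 Generalized Single-Hidden Layer Feedforward Networks of Logistic Type

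Write $\boldsymbol\theta_i=[b_i,\mathbf{a}_i^{\mathrm T}]^{\mathrm T}$ for the bias and input weights of the $i$th node, and put $\mathbf{v}_i=\mathbf{X}\boldsymbol\theta_i$. The GSLFN of [2] learns a target matrix $\mathbf{T}\in\mathbf{R}^{N\times m}$ by solving $\mathbf{GW}=\mathbf{T}$, where

$$\mathbf{G}=\left[\operatorname{diag}(g(\mathbf{v}_1))\mathbf{X},\ \dots,\ \operatorname{diag}(g(\mathbf{v}_L))\mathbf{X}\right]_{N\times L(n+1)}. \tag{3}$$

Within each block, the rows indexed by $S$ have rank at most $r(S)$. Hence, for every $g$ and all parameters,

$$\operatorname{rank}(\mathbf{G})\le\rho_L . \tag{4}$$

This bound remains true if the $g(\mathbf{v}_i)$ are replaced by arbitrary vectors.

Throughout, random parameters are drawn from any distribution with a joint density. For meromorphic $g$, let $\operatorname{grk}(\mathbf{G})$ be the rank of $\mathbf{G}$ over the field of meromorphic functions of $(\boldsymbol\theta_1,\dots,\boldsymbol\theta_L)\in\mathbf{C}^{L(n+1)}$. A nonzero minor vanishes only on a null set of real parameters. Thus $\operatorname{rank}(\mathbf{G})=\operatorname{grk}(\mathbf{G})$ with probability one.

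We say that a real analytic activation function is of *logistic type* if

$$g(t)=\sum_{j=0}^{d}t^jR_j(e^{\kappa t}), \tag{5}$$

where $\kappa\in\mathbf{C}\setminus\{0\}$, the $R_j$ are rational functions, and at least one of the functions $R_j(e^{\kappa t})$ has a complex pole with nonzero residue. The sigmoid $\sigma(t)=1/(1+e^{-t})$ has residue $1$ at $\pi\imath$, and $\tanh t$ has residue $1$ at $\pi\imath/2$. Other examples are $\operatorname{sech}t$, the positive integer powers of $\sigma$, the SiLU function $t\sigma(t)$, and its derivative.

The essential case is $g(t)=R(e^t)$. Partial fractions give

$$\frac{R(z)}{z}=Q'(z)+\frac{c_0}{z}+\sum_{j\ge1}\frac{c_j}{z-\zeta_j}, \tag{6}$$

where $Q$ is rational and the $\zeta_j$ are distinct and nonzero. For $j\ge1$, the number $c_j$ is the residue of $g$ at the points where $e^t=\zeta_j$. We define the *logarithmic part* of $g$ by

$$h(t)=c_0+\sum_{j\ge1}\frac{c_je^t}{e^t-\zeta_j}. \tag{7}$$

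For the sigmoid and tanh, $h=g$. Finally, for a subspace $K\subseteq\mathbf{C}^N$, let

$$\gamma(K)=\min_{\mathbf{v}}\ \dim\{\mathbf{p}\in V:\ h(\mathbf{v})\odot\mathbf{p}\in K\}, \tag{8}$$

where $\mathbf{v}$ ranges over the points of $V$ at which $h(\mathbf{v})$ is finite. This is the generic dimension of the kernel of a meromorphic matrix. It can therefore also be computed over any field of meromorphic functions containing the entries of that matrix.

## 4 Main Results

We first bound the rank of the whole network in terms of a single node.

**Theorem 1.** Let $g(t)=R(e^t)$ with $R$ rational. For any distinct inputs and any $L$, there is a subspace $K\subseteq\mathbf{C}^N$, independent of the hidden parameters, such that

$$\operatorname{grk}(\mathbf{G})\ge\dim K+L\,(r-\gamma(K)). \tag{9}$$

*Proof.* We proceed in four steps.

*Step 1: the matrix as a map on derivations.* The vectors $\bar{\mathbf{x}}_k$ generate a free abelian group. Choose a $\mathbf{Z}$-basis $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_s$ and write $\bar{\mathbf{x}}_k=\sum_jM_{kj}\boldsymbol\lambda_j$. The integer matrix $\mathbf{M}$ has rank $s$, and its complex column space $U$ contains $V$. The inclusion may be strict for irrational inputs.

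Exponentials of distinct linear forms are linearly independent. Hence the functions $y_{ij}=\exp(\boldsymbol\lambda_j\cdot\boldsymbol\theta_i)$ are algebraically independent over $\mathbf{C}$. Let $\mathbb F=\mathbf{C}(y_{ij})$. This field contains the functions $z_{ik}=e^{v_{ik}}=\prod_jy_{ij}^{M_{kj}}$ and all entries of $\mathbf{G}$.

For a $\mathbf{C}$-derivation $\partial$ of $\mathbb F$, put $\mathbf{p}_i(\partial)=(\partial z_{ik}/z_{ik})_{k=1}^N$. The values $\partial y_{ij}$ determine $\partial$ and can be prescribed freely. Therefore

$$\partial\mapsto(\mathbf{p}_1(\partial),\dots,\mathbf{p}_L(\partial))$$

is an $\mathbb F$-linear isomorphism from the space of derivations onto $U_{\mathbb F}^L$.

Let $E=\mathbf{C}^N\oplus(U/V)^L$, and let $\pi_i:U\to(U/V)^L$ be the quotient map into the $i$th summand. Define $\mathbb F$-linear maps with values in $E_{\mathbb F}$ by

$$J_i(\partial)=\big(g(\mathbf{v}_i)\odot\mathbf{p}_i(\partial),\ \pi_i\mathbf{p}_i(\partial)\big),\qquad J=\sum_{i=1}^LJ_i .$$

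The second component of $J(\partial)$ vanishes exactly when all $\mathbf{p}_i(\partial)$ lie in $V_{\mathbb F}$. Hence $\dim\ker J=Lr-\operatorname{grk}(\mathbf{G})$. Put

$$\mathcal T=\operatorname{im}J,\qquad\hat K=E\cap\mathcal T,\qquad K=\mathbf{C}^N\cap\hat K,\qquad\mathcal D=J^{-1}(K_{\mathbb F}).$$

Thus $\hat K$ consists of the constant vectors in $\mathcal T$. Since $K_{\mathbb F}\subseteq\mathcal T$,

$$\dim_{\mathbb F}\mathcal D=\dim K+Lr-\operatorname{grk}(\mathbf{G}). \tag{10}$$

*Step 2: the equations of $\mathcal T$ are constant along $\mathcal D$.* Fix a basis of $E$ and let derivations act on coordinates. Each coordinate of $J(\partial)$ is a sum of terms $f(z)\,\partial z$, with $z\in\mathbb F$ and $f$ a rational function over $\mathbf{C}$. Consequently, for any two derivations,

$$\partial\big(J(\partial')\big)=\partial'\big(J(\partial)\big)+J([\partial,\partial']). \tag{11}$$

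Let $\partial\in\mathcal D$. Then $\partial'(J(\partial))\in K_{\mathbb F}\subseteq\mathcal T$, because $K_{\mathbb F}$ has a constant basis. By (11), $\partial$ preserves $\mathcal T$. By the product rule, it also preserves the annihilator $\mathcal T^\perp$.

Let $\boldsymbol\eta$ be any member of the reduced echelon basis of $\mathcal T^\perp$. The vector $\partial\boldsymbol\eta$ lies in $\mathcal T^\perp$ and vanishes in all pivot positions, so it is zero. The entries of $\boldsymbol\eta$ therefore belong to the field

$$\mathbb F_0=\{f\in\mathbb F:\ \partial f=0\text{ for all }\partial\in\mathcal D\}.$$

*Step 3: the residues lie in $\hat K$.* Fix $i$, and let $\tilde J_i$ be defined as $J_i$ with $h$ in place of $g$. By (6) and (7), every derivation satisfies

$$\tilde J_i(\partial)=\sum_\mu\mathbf{e}_\mu\frac{\partial u_\mu}{u_\mu},\qquad J_i(\partial)=\tilde J_i(\partial)+\partial\mathbf{w}. \tag{12}$$

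Here the $u_\mu$ are the functions $y_{ij}$ and $z_{ik}-\zeta_j$, the $\mathbf{e}_\mu\in E$ are constant vectors, and $\mathbf{w}=((Q(z_{ik}))_k,\,0)$.

The image of $J_i$ lies in $\mathcal T$, since we can keep $\mathbf{p}_i$ and set all other $\mathbf{p}_{i'}$ to zero. Thus $\langle\boldsymbol\eta,J_i(\partial)\rangle=0$ for every derivation, which means that

$$\sum_\mu\langle\boldsymbol\eta,\mathbf{e}_\mu\rangle\frac{du_\mu}{u_\mu}+\langle\boldsymbol\eta,d\mathbf{w}\rangle=0 \tag{13}$$

in $\Omega_{\mathbb F/\mathbf{C}}$. The same identity then holds in $\Omega_{\mathbb F/\mathbb F_0}$, where its last term equals $d\langle\boldsymbol\eta,\mathbf{w}\rangle$ by Step 2.

Renumber the forms $du_\mu/u_\mu$ so that the first $l$ are a basis of their $\mathbf{Q}$-span in $\Omega_{\mathbb F/\mathbb F_0}$. Collecting terms gives

$$\sum_\mu\mathbf{e}_\mu\otimes\frac{du_\mu}{u_\mu}=\sum_{\mu\le l}\mathbf{e}'_\mu\otimes\frac{du_\mu}{u_\mu}\quad\text{in }E\otimes\Omega_{\mathbb F/\mathbb F_0}, \tag{14}$$

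with vectors $\mathbf{e}'_\mu\in E$ that do not depend on $\boldsymbol\eta$. By (13) and the consequence of Lemma 2, $\langle\boldsymbol\eta,\mathbf{e}'_\mu\rangle=0$. This holds for every member of a basis of $\mathcal T^\perp$, so $\mathbf{e}'_\mu\in\hat K$.

Each $\partial\in\mathcal D$ vanishes on $\mathbb F_0$ and thus factors through $\Omega_{\mathbb F/\mathbb F_0}$. From (12) and (14) we obtain

$$\tilde J_i(\partial)\in\hat K_{\mathbb F}\qquad\text{for all }\partial\in\mathcal D. \tag{15}$$

*Step 4: counting dimensions.* For $\partial\in\mathcal D$, all $\mathbf{p}_i(\partial)$ lie in $V_{\mathbb F}$. Hence (15) gives

$$h(\mathbf{v}_i)\odot\mathbf{p}_i(\partial)\in\mathbb F^N\cap\hat K_{\mathbb F}=K_{\mathbb F}.$$

By (8), each $\mathbf{p}_i(\partial)$ is confined to a space of dimension $\gamma(K)$. Therefore $\dim\mathcal D\le L\gamma(K)$, and (10) yields (9). □

Next we show that, when the inputs are not overcrowded, one node supplies at least a fraction $1/L$ of the dimensions missing from any fixed subspace.

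**Theorem 2.** Suppose that $g(t)=R(e^t)$ has a pole with nonzero residue and that $\rho_L=N$. Then every subspace $K\subseteq\mathbf{C}^N$ satisfies

$$r-\gamma(K)\ge\frac{N-\dim K}{L}. \tag{16}$$

*Proof.* As a function of $z=e^t$, the logarithmic part (7) is nonconstant and holomorphic at $0$. It therefore equals $c_0+cz^\nu+O(z^{\nu+1})$ for some $c\ne0$ and $\nu\ge1$. Put

$$(V',K')=\begin{cases}(V,\ K),&c_0=0,\\ (V\cap K,\ V+K),&c_0\ne0.\end{cases}$$

The sigmoid falls under the first case and tanh under the second. In both cases,

$$\delta:=r-\dim V'=\dim K'-\dim K. \tag{17}$$

Fix $\mathbf{a}\in\mathbf{R}^n$ and let $\boldsymbol\chi=(e^{\imath\mathbf{a}\cdot\mathbf{x}_k})_k$. For $\tau>0$, the vector $\mathbf{v}$ with entries $(\log\tau+\imath\mathbf{a}\cdot\mathbf{x}_k)/\nu$ belongs to $V$, and

$$h(\mathbf{v})=c_0\mathbf{1}+c\tau\,(\boldsymbol\chi+o(1))\qquad\text{as }\tau\to0 .$$

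For each small $\tau$, choose $\gamma(K)$ orthonormal vectors $\mathbf{p}_\tau\in V$ with $h(\mathbf{v})\odot\mathbf{p}_\tau\in K$. Along a sequence $\tau\to0$, they converge to $\gamma(K)$ orthonormal vectors. Each limit $\mathbf{p}$ satisfies $c_0\mathbf{p}\in K$, so $\mathbf{p}\in V'$. Moreover,

$$\boldsymbol\chi\odot\mathbf{p}=\lim\frac{h(\mathbf{v})\odot\mathbf{p}_\tau-c_0\mathbf{p}_\tau}{c\tau}\in K'.$$

With $\mathbf{D}=\operatorname{diag}(\boldsymbol\chi)$, we conclude that

$$\dim(\mathbf{D}V'\cap K')\ge\gamma(K)\qquad\text{for every }\mathbf{a}\in\mathbf{R}^n. \tag{18}$$

Take $\boldsymbol\Delta$ from Lemma 3. Let $\mathbf{P}$, $\mathbf{P}'$ and $\boldsymbol\Pi$ be the orthogonal projections onto $\boldsymbol\Delta V$, $\boldsymbol\Delta V'$ and $\boldsymbol\Delta K'$. The matrix $\mathbf{D}$ is unitary and commutes with $\boldsymbol\Delta$, so $\mathbf{DP}'\mathbf{D}^*$ is the orthogonal projection onto $\boldsymbol\Delta\mathbf{D}V'$. The trace of a product of two orthogonal projections is at least the dimension of the intersection of their ranges. Thus (18) gives

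$$\gamma(K)\le\operatorname{tr}(\mathbf{DP}'\mathbf{D}^*\boldsymbol\Pi)=\sum_{k,l}e^{\imath\mathbf{a}\cdot(\mathbf{x}_k-\mathbf{x}_l)}P'_{kl}\Pi_{lk}.$$

Average over a centered isotropic Gaussian vector $\mathbf{a}$, and let its variance tend to infinity. The terms with $k\ne l$ disappear because the inputs are distinct. Hence $\gamma(K)\le\sum_kP'_{kk}\Pi_{kk}$. Since $r=\sum_kP_{kk}$,

$$r-\gamma(K)\ge\sum_kP_{kk}(1-\Pi_{kk})+\sum_k(P_{kk}-P'_{kk})\Pi_{kk}. \tag{19}$$

By Lemma 3 and (17), the first sum is at least $(1/L-\varepsilon)(N-\dim K-\delta)$.

The second sum is at least $(1/L-\varepsilon)\delta$. Indeed, both quantities vanish if $c_0=0$. If $c_0\ne0$, then $V'\subseteq V\subseteq K'$, so $P'_{kk}\le P_{kk}\le\Pi_{kk}$. The nonnegative numbers $P_{kk}-P'_{kk}$ sum to $\delta$, and each is multiplied by $\Pi_{kk}\ge1/L-\varepsilon$.

Adding the two bounds and letting $\varepsilon\to0$ gives (16). □

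Together, these results determine the rank.

**Theorem 3.** Let $g$ be of logistic type, for example the sigmoid, tanh or SiLU. For arbitrary distinct inputs and any number $L$ of random hidden nodes, with probability one,

$$\operatorname{rank}(\mathbf{G})=\rho_L=\min_S\,\{N-|S|+L\,r(S)\}. \tag{20}$$

*Proof.* By (4), it suffices to prove $\operatorname{grk}(\mathbf{G})\ge\rho_L$. By Lemma 1, we may keep only the rows in a largest union of $L$ affinely independent sets, and thus assume $\rho_L=N$. Rescaling the complex parameters, we may also assume $\kappa=1$ in (5).

If $g(t)=R(e^t)$, then Theorems 1 and 2 give

$$\operatorname{grk}(\mathbf{G})\ge\dim K+(N-\dim K)=N.$$

In the general case, choose $t_0$ so that $\sum_jt_0^jR_j(e^t)$ has a pole with nonzero residue. This is possible because its residue at a suitable point is a nonzero polynomial in $t_0$. The entries of $\mathbf{G}$ are polynomials in the coordinates of the $\boldsymbol\theta_i$, with coefficients in the field $\mathbb F$ of Theorem 1. These coordinates are algebraically independent over $\mathbb F$, since exponentials of distinct linear forms are linearly independent over the polynomials. We may therefore substitute $\boldsymbol\theta_i=[t_0,0,\dots,0]^{\mathrm T}$ while keeping the coefficients in $\mathbb F$ fixed, and this cannot increase the rank. The resulting matrix is (3) for the activation function $\sum_jt_0^jR_j(e^t)$, which has generic rank $N$ by the first case. □

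The Gaussian function has no poles. It admits a larger space of derivations, which leads to the same conclusion.

**Theorem 4.** For $g(t)=e^{-t^2}$ and arbitrary distinct inputs, (20) holds with probability one.

*Proof.* As before, assume $\rho_L=N$, and suppose that $\operatorname{grk}(\mathbf{G})<N$. Restrict to a minimal dependent set of rows, which preserves the assumption. The column space is then a hyperplane whose normal vector has no zero entry. In particular, it contains no coordinate unit vector.

In this proof, products of vectors are entrywise, and $V^2$ is the span of the products of two vectors of $V$. Note that $V\subseteq V^2$.

Choose a $\mathbf{Z}$-basis $\lambda_1,\dots,\lambda_s$ of the group generated by the quadratic forms $-(\boldsymbol\theta\cdot\bar{\mathbf{x}}_k)^2$, and write the $k$th form as $\sum_jM_{kj}\lambda_j$. Exponentials of distinct real quadratic forms are linearly independent, as one sees by restricting to a generic line through the origin. Hence the functions $y_{ij}=\exp\lambda_j(\boldsymbol\theta_i)$ are algebraically independent. Let $\mathbb F=\mathbf{C}(y_{ij})$, and let $\mathcal T\subseteq\mathbb F^N$ be the column space of $\mathbf{G}$.

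We have $g(v_{ik})=\prod_jy_{ij}^{M_{kj}}$. The column space of $\mathbf{M}$ contains the square of every vector of $V$, and therefore contains $V^2$. So for each $\mathbf{q}\in V^2_{\mathbb F}$ there is a derivation $\partial_{\mathbf{q}}$ with

$$\partial_{\mathbf{q}}\,g(\mathbf{v}_1)=\mathbf{q}\,g(\mathbf{v}_1),\qquad\partial_{\mathbf{q}}\,g(\mathbf{v}_i)=0\quad(i\ne1).$$

Since $Lr\ge N>\dim\mathcal T$, there is a nontrivial relation $\sum_i\mathbf{p}_i\,g(\mathbf{v}_i)=0$ with $\mathbf{p}_i\in V_{\mathbb F}$. By symmetry among the nodes, we may assume $\mathbf{p}:=\mathbf{p}_1\ne0$. Put

$$I=\{\mathbf{f}\in\mathbb F^N:\ \mathbf{f}\,g(\mathbf{v}_1)\in\mathcal T\}\supseteq V_{\mathbb F}.$$

Derivations preserve $V_{\mathbb F}$. Applying $\partial_{\mathbf{q}}$ to the relation therefore shows that $\mathbf{p}V^2_{\mathbb F}\subseteq I$.

It follows that, for $\mathbf{w}\in V$, the derivation $\partial_{\mathbf{wp}}$ maps every column of $\mathbf{G}$ into $\mathcal T$, and so preserves $\mathcal T$. Hence $I$ is preserved by the operator

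$$\nabla_{\mathbf{w}}\mathbf{f}=\partial_{\mathbf{wp}}\mathbf{f}+\mathbf{wpf}.$$

Suppose that $\mathbf{p}^jV^2_{\mathbb F}\subseteq I$. For $\mathbf{w},\mathbf{w}'\in V$, we then have $\mathbf{p}^{j+1}\mathbf{w}'\in I$, and so

$$\nabla_{\mathbf{w}}(\mathbf{p}^{j+1}\mathbf{w}')=(j+1)\,\mathbf{p}^j(\partial_{\mathbf{wp}}\mathbf{p})\,\mathbf{w}'+\mathbf{p}^{j+2}\mathbf{ww}'\in I .$$

The first term belongs to $\mathbf{p}^jV^2_{\mathbb F}$, so $\mathbf{p}^{j+2}V^2_{\mathbb F}\subseteq I$. By induction, $\mathbf{p}^jV^2_{\mathbb F}\subseteq I$ for all odd $j$. Since $\mathbf{1},\mathbf{p}\in V_{\mathbb F}$, the space $I$ contains every power of $\mathbf{p}$.

Let $c$ be a nonzero entry of $\mathbf{p}$, and let $S=\{k:p_k=c\}$. Lagrange interpolation over $\mathbb F$ shows that the indicator vector $\mathbf{1}_S$ lies in $I$. For every constant vector $\mathbf{f}$,

$$\nabla_{\mathbf{w}}(\mathbf{1}_S\mathbf{f})=c\,\mathbf{1}_S\mathbf{wf}.$$

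Thus $I$ contains $\mathbf{1}_S\mathbf{f}$ for every product $\mathbf{f}$ of vectors of $V$. These products span $\mathbf{C}^N$ because the inputs are distinct. So $I$, and hence $\mathcal T$, contains a coordinate unit vector. This is a contradiction. □

We can now give the exact number of hidden nodes, and the error incurred with fewer.

**Theorem 5.** Let $g$ be of logistic type or Gaussian, and put

$$L^*=\max_{S\ne\emptyset}\left\lceil\frac{|S|}{r(S)}\right\rceil. \tag{21}$$

(a) If $L\ge L^*$, then with probability one, $\mathbf{GW}=\mathbf{T}$ is solvable for every $\mathbf{T}$. If $L<L^*$, no fixed hidden layer has this property, whatever its activation function.

(b) If $\mathbf{T}$ is independent of the hidden parameters and has independent entries of mean zero and variance one, then $\min_{\mathbf{W}}\|\mathbf{GW}-\mathbf{T}\|_F^2$ has expectation $m(N-\rho_L)$.

(c) If the inputs form a product grid with at least two levels in each coordinate, then $L^*=\lceil N/(n+1)\rceil$.

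*Proof.* By (1), $\rho_L=N$ exactly when $L\ge L^*$. Part (a) thus follows from (4) and Theorems 3 and 4.

For (b), the residual of each column of $\mathbf{T}$ is its orthogonal projection onto a subspace that is independent of $\mathbf{T}$ and has dimension $N-\rho_L$ with probability one.

For (c), a $d$-dimensional affine subspace projects injectively onto some $d$ coordinates, so it contains at most $N/2^{n-d}$ grid points. Since $2^{n-d}(d+1)\ge n+1$, every ratio $|S|/r(S)$ is at most $N/(n+1)$. The whole grid attains this value. □

Smoothness alone does not give these conclusions, as the classical defect of symmetric matrices shows (see [7]). Take as inputs the $N=n(n+1)/2$ sums of two coordinate unit vectors of $\mathbf{R}^n$, with repetition allowed, and regard them as edges and loops of a graph. A connected subgraph on $q$ vertices with a loop has rank $q$ and at most $q(q+1)/2$ edges. Without a loop, it has rank at least $q-1$ and at most $q(q-1)/2$ edges. Ranks add over components, so $L^*=\lceil(n+1)/2\rceil$.

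For $g(t)=e^t$, each column of the $i$th block of $\mathbf{G}$, read as a symmetric matrix, has the form $\mathbf{B}=\mathbf{u}_i\mathbf{w}^{\mathrm T}+\mathbf{w}\mathbf{u}_i^{\mathrm T}$ with $\mathbf{u}_i=e^{\mathbf{a}_i}$. If $L<n$, some $\mathbf{y}\ne0$ is orthogonal to all $\mathbf{u}_i$, and every column satisfies $\mathbf{y}^{\mathrm T}\mathbf{By}=0$. At least $n$ exponential nodes are thus needed where $\lceil(n+1)/2\rceil$ sigmoid nodes suffice. In particular, the residue condition in Theorem 3 cannot simply be omitted.

Finally, Theorem 3 has a consequence for standard SLFNs in which all parameters are tuned.

**Theorem 6.** Let $\phi(t)=\log(1+e^t)$. For arbitrary distinct inputs, the Jacobian of the map

$$(\beta_i,\boldsymbol\theta_i)_{i=1}^L\mapsto\sum_{i=1}^L\beta_i\,\phi(\mathbf{v}_i)\in\mathbf{R}^N$$

has rank $\min\{N,\rho_L+L\}$ almost everywhere. The set of learnable target vectors has nonempty interior if $|S|\le L(r(S)+1)$ for all $S$, and has measure zero otherwise.

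*Proof.* We have $\phi'=\sigma$. When all $\beta_i\ne0$, the Jacobian therefore has the same rank as $[\mathbf{G},\boldsymbol\Phi]$, where $\mathbf{G}$ is formed with the sigmoid and $\Phi_{ki}=\phi(v_{ik})$. By (4), the rank never exceeds $l=\min\{N,\rho_L+L\}$.

Suppose that all minors of order $l$ vanish identically. Continue them analytically on the connected complement of the complex hyperplanes $v_{ik}\in\pi\imath(2\mathbf{Z}+1)$. These hyperplanes are distinct, because no two of the $\bar{\mathbf{x}}_k$ are proportional. A small loop around a generic point of $v_{ik}=\pi\imath$ adds $2\pi\imath$ to $\Phi_{ki}$ and leaves all other entries unchanged. Hence the minors of order $l$ of $[\mathbf{G},\boldsymbol\Phi+2\pi\imath\mathbf{A}]$ vanish for all integer matrices $\mathbf{A}$. Being polynomial in $\mathbf{A}$, they vanish for all complex $\mathbf{A}$. At a point where $\mathbf{G}$ has rank $\rho_L$, however, $L$ freely chosen columns raise the rank to $l$. This is a contradiction.

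By (1), $l=N$ is equivalent to the stated inequalities. The last assertion follows from the submersion theorem and Sard's theorem. □

## 5 Conclusions

This paper gives a necessary and sufficient condition on the inputs for a GSLFN with $L$ random sigmoid, tanh, SiLU or Gaussian nodes to learn all targets: they must split into $L$ affinely independent sets. On every data set, these nodes attain with probability one the largest rank available to any $L$ hidden nodes with affine output weights. The results concern exact rank and give no bound on the condition number of $\mathbf{G}$. Our arguments do not decide the case of output weights of higher degree, nor that of activation functions such as $\sin t$ and $\sigma'(t)$, which have no nonzero residue.

## References

1. Huang, G.-B., Zhu, Q.-Y., Siew, C.-K.: Extreme Learning Machine: Theory and Applications. Neurocomput. 70, 489–501 (2006)
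2. Wang, N., Han, M., Yu, G., Er, M.J., Meng, F., Sun, S.: Generalized Single-Hidden Layer Feedforward Networks. In: ISNN 2013, Part I. LNCS, vol. 7951, pp. 91–98 (2013)
3. Zhang, J., Zhang, Y., Hong, M., Sun, R., Luo, Z.-Q.: When Expressivity Meets Trainability: Fewer than n Neurons Can Work. In: Adv. Neural Inf. Process. Syst. 34 (2021)
4. Madden, L., Thrampoulidis, C.: Memory Capacity of Two Layer Neural Networks with Smooth Activations. arXiv:2308.02001 (2023)
5. Montúfar, G., Morton, J.: Dimension of Marginals of Kronecker Product Models. SIAM J. Appl. Algebra Geom. 1, 126–151 (2017)
6. Antolini, D., Montúfar, G., Oneto, A.: Hadamard Ranks of Algebraic Varieties. arXiv:2510.05231 (2025)
7. Mohammadi, F., Sidman, J., Theran, L.: Terracini Matroids: Algebraic Matroids of Secants and Embedded Joins. arXiv:2511.03389 (2025)
8. Ax, J.: On Schanuel's Conjectures. Ann. Math. 93, 252–268 (1971)
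9. Rosenlicht, M.: On Liouville's Theory of Elementary Functions. Pacific J. Math. 65, 485–492 (1976)
10. Abramovich, D.: Subvarieties of Semiabelian Varieties. Compos. Math. 90, 37–52 (1994)
11. Draisma, J., Rau, J., Yuen, C.H.: The Dimension of an Amoeba. Bull. Lond. Math. Soc. 52, 16–23 (2020)
12. Barthe, F.: On a Reverse Form of the Brascamp–Lieb Inequality. Invent. Math. 134, 335–361 (1998)
13. Forster, J.: A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity. J. Comput. Syst. Sci. 65, 612–625 (2002)
14. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
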